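# The Universal Optimality of Random Insertions and Deletions in Data Anonymization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to publish a relation of $n$ tuples, from a domain of size $m$, so that each counting query can be estimated from the published view. Rastogi, Suciu and Hong proposed to delete and insert tuples at random. We prove that this method is essentially optimal under *every* privacy definition that is preserved by post-processing, by randomly renaming tuples, and by adding known tuples. This class contains their definition, the usual variants of differential privacy, and Bayesian definitions with arbitrarily correlated priors.

The reason is a simulation theorem. From one run of any algorithm that answers each conjunctive query with error $E$, one can produce an insert–remove view of a constant fraction of the data, with error $O(E\sqrt{\log(2E^2/n)})$. In particular, error $O(\sqrt n)$ is preserved. We also locate the boundary between privacy and utility for adversaries who know arbitrary correlations within groups of bounded size. The optimal error is $\Theta(\sqrt{md})$, where $d$ is the maximum of $\Pr[S\subseteq I]^{1/|S|}$ over sets $S$ of uncertain tuples.

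## 1 Introduction

An organization that publishes personal records makes two choices: what privacy should mean, and how the records should be perturbed. Lower bounds are usually proved for one definition at a time. Each therefore leaves the hope that a different definition, perhaps with a more realistic attacker, would admit a cleverer algorithm.

We show that for general-purpose publishing the second choice hardly depends on the first. One simple algorithm, with two parameters, is close to optimal throughout a broad class of definitions. The definition only determines how to set the parameters.

### 1.1 Background

Suppose a hospital holds a table $I$ with attributes age, zip code and diagnosis. Analysts will ask how many patients fall in some set of ages, some set of zip codes and some set of diagnoses. The hospital does not know these sets in advance.

The *insert–remove* algorithm of Rastogi, Suciu and Hong [20] is a form of randomized response [22]. It keeps each tuple of $I$ with probability $\alpha$ and adds each other tuple of the domain with probability $\beta$. They call an algorithm useful if each query has error $O(\sqrt n)$ with high probability.

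Against adversaries who regard tuples as independent, with prior probability at most $d$, insert–remove is private and useful when $d=O(n/m)$. Extending [6], they show that no algorithm is both when $d=\Omega(n/\sqrt m)$. For correlated priors they treat two cases: unrestricted correlations and mutually exclusive tuples. Their impossibility result for the second case covers only algorithms with a bucket structure.

Later optimality results mostly fix differential privacy as the definition.

- The geometric mechanism is optimal for a single count, for all Bayesian users at once [12].
- Randomized response has the optimal per-query rate in $n$ when the domain of a row is fixed [21].
- Data-independent noise is nearly optimal for large databases [2, 9], and among unbiased mechanisms [18].
- For sparse databases, nonlinear methods can do much better [13], and the known tight lower bounds use fingerprinting [3, 7, 16].

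Reconstruction attacks [5, 8] apply to any reasonable definition of privacy, but they need error below $\sqrt n$. For correlated data there are general definitions [15] and bounds on what differentially private algorithms leak [11]. These do not identify the best algorithm for a given class of adversaries.

### 1.2 Our Contributions

Call a privacy definition *closed* if it is preserved by the three operations named in the abstract. Fix the number of attributes, and let $N$ be the size of the largest attribute domain. Let $A$ satisfy a closed definition and answer each conjunctive query with error $E$, where $\sqrt n\le E\lesssim\min(n,\sqrt{nN})$. We assume nothing about the form of its view or its estimator.

1. **Conjunctions are as hard as all queries** (Theorem 3.3). Some algorithm satisfying the same definition answers *every* counting query with error $O(E)$, by summing published weights.

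2. **Insert–remove is universally optimal** (Theorem 4.1, our main result). If also $E\lesssim n/\log n$, that algorithm can be taken to delete and insert uniformly random tuples, at the cost of a factor $\sqrt{\log(2E^2/n)}$ in the error. It satisfies the privacy definition exactly. On a smaller constant fraction of the data, it is as close as we wish in total variation to the algorithm of [20].

3. **The boundary for correlated adversaries** (Theorems 5.2 and 5.3). For every prior we prove a lower bound on the error in terms of its *spread*. Insert–remove matches it when correlations are confined to bounded groups. The simplest case closes the gap in [20] at $d=\Theta(n/m)$.

In the first two results, the database and the domain shrink by a constant factor. Sections 2.3 and 4.3 show that optimality fails without closure under known tuples, and that it fails once $E$ exceeds $\sqrt{nN}$ by a logarithmic factor.

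The proofs turn an arbitrary estimator into a linear one. We bias a random query toward tuples known to be present, one tuple at a time, and record how the estimate would respond to each possible next tuple. Summing these responses gives a score for every tuple of the domain.

Several ingredients have precedents. Post-processing and random choice are the axioms of Kifer and Lin [14]. Obtaining membership scores by differentiation is the idea behind fingerprinting [3, 7, 16]. There one varies the distribution of the data, while we fix the data and the view and vary the query. Our use of orthogonality follows [8], and singling out one attribute resembles the composition in [3].

**Overview** Section 2 gives the definitions. Section 3 extracts the scores, and Section 4 converts them into an insert–remove view. Section 5 treats correlations. Two lemmas are proved in the appendices.

## 2 Notations and Definitions

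The domain is $D=D_1\times\dots\times D_a$, with $|D|=m$ and $N=|D_1|=\max_j|D_j|$. An instance is a subset of $D$. An algorithm is a randomized map from instances to an arbitrary finite set of views.

The letters $c,C$ denote positive constants that depend only on $a$ and may change between occurrences. For $g:D\to\mathbb R$, we write $\|g\|$ for the Euclidean norm and $\mathrm{av}_Y g$ for the average over $Y$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

### 2.1 Utility

A counting query is a set $Q\subseteq D$, with answer $Q(I)=|Q\cap I|$. It is a *conjunction* if $Q=Q_1\times\dots\times Q_a$. When $a=1$, every query is a conjunction and $N=m$.

**Definition 2.1.** *An algorithm is $(E,\epsilon)$-accurate at size $n$ for a family of queries if there is an estimator $EST$ such that, for each query $Q$ in the family and each $I$ with $|I|\le n$,*
$$\Pr\big[\,|EST(Q,V)-Q(I)|>E\,\big]\le\epsilon .$$

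Usefulness in the sense of [20] gives $(\rho\sqrt n,\epsilon)$-accuracy for every $\epsilon$, with $\rho$ depending only on $\epsilon$.

We denote the insert–remove algorithm by $IR_{\alpha,\beta}$. It publishes $\alpha$, $\beta$ and the view $V$, and uses the unbiased estimator
$$EST(Q,V)=\frac{|Q\cap V|-\beta|Q|}{\alpha-\beta}.\tag{1}$$
At size $n$, its standard deviation is at most
$$\mathrm{err}(\alpha,\beta)=\frac{\sqrt{n\alpha(1-\alpha)+m\beta(1-\beta)}}{|\alpha-\beta|}.$$
We allow $\alpha<\beta$, since complementing the view reverses the inequality. For a distribution $\pi$ on pairs, $IR_\pi$ first draws $(\alpha,\beta)$ from $\pi$.

A *symmetric insert–remove algorithm* is slightly more general. It draws $(\alpha,\beta,j,j')$ from a distribution that depends only on $|I|$. It then keeps $j$ uniformly random tuples of $I$, inserts $j'$ uniformly random other tuples, and publishes $(\alpha,\beta,V)$. Its estimator is again (1). In $IR_\pi$ the two counts are binomial.

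### 2.2 Privacy

As in [14], we identify a privacy definition with the set of algorithms that satisfy it. These algorithms may have different domains.

**Definition 2.2.** *An embedding of a domain $D'$ in $D$ is a map $e(I)=\iota(I)\cup P$, where $\iota:D'\to D$ is injective and $P\subseteq D\setminus\iota(D')$.*

*An algorithm $B$ on $D'$ is derived from an algorithm $A$ on $D$ if it works as follows. It tosses coins, independently of its input $I$, and these determine an embedding $e$. It then outputs a function of the coins and of one view $A(e(I))$.*

*A privacy definition is closed if it contains every algorithm derived from one of its members.*

An adversary is a prior distribution $\mu$ on instances. An embedding of $\mu$ is the distribution of $e(I)$ for $I\sim\mu$. It describes the same beliefs about renamed tuples, together with knowledge of the remaining ones.

A tuple is *uncertain* if its prior probability is less than 1. An algorithm is *$\gamma$-safe* against $\mu$ if no view of positive probability gives an uncertain tuple a posterior above $\gamma$. This is the absence of positive leakage in [20].

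**Proposition 2.3.** *Let $B$ be derived from $A$.*

*(a) Suppose that, for every embedding of $\mu$, the algorithm $A$ keeps the posterior of each tuple in an interval determined by its prior. Then $B$ does so for $\mu$. In particular, the $(d,\gamma)$-privacy of [20] is closed, and so is $\gamma$-safety against any class of priors preserved by embeddings.*

*(b) Pure, approximate, Rényi and Gaussian differential privacy are closed, as are their versions for groups.*

**Proof:** (a) Given the coins and the view of $A$, the posterior of $t$ equals the posterior of $\iota(t)$ under an embedding of $\mu$. The posterior given the output of $B$ is an average of these numbers.

(b) An embedding preserves $|I\setminus J|$ and $|J\setminus I|$, so it preserves neighbors. Each listed definition is also preserved by post-processing and by mixtures. ∎

### 2.3 Discussion

Closure under renaming says that the publisher does not know which tuples the adversary's beliefs concern. It excludes definitions that protect only a designated attribute. Closure under known tuples holds for all the adversary classes in [20]. The next example shows that it cannot simply be dropped.

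**Example 2.4** On instances of size $n$, publish $J\ge3$ disjoint sets of size $n$ in random order. One is $I$ and the others are uniformly random decoys. By Hoeffding's inequality, the decoys' answers to a query all lie within $O(\sqrt{n\log (J/\epsilon)})$ of their common mean, with probability $1-\epsilon$. Reporting the answer farthest from the median has error of the same order. Against the uniform prior on instances of size $n$, this algorithm is $1/J$-safe.

Now let $IR_{\alpha,\beta}$, with $0<\beta<\alpha<1$, be $1/J$-safe against that prior. A view containing one tuple shows that $\alpha/\beta\le m/(n(J-1))$. Hence $\mathrm{err}^2\ge m\beta/\alpha\ge n(J-1)$, and the decoys are far more accurate. However, an adversary who knows one tuple of $I$ recovers all of $I$ from them.

## 3 The Extraction Theorem

Sections 3–5 use the following hypothesis. The constant $c_0$ depends only on $a$, and is chosen small relative to all the other constants.

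> **(∗)** The algorithm $A$ on $D$ is $(E,\epsilon)$-accurate for conjunctions at size $n$, where $m\ge3n$, $\ \epsilon\le c_0$, and $\sqrt n\le E\le c_0\,\epsilon\min(n,\sqrt{nN})$.

Put $k=\lfloor n/6\rfloor$ and $\bar k=\lfloor m/6\rfloor$. Hypothesis (∗) forces $n\ge(c_0\epsilon)^{-2}$, so $n\le7k$ and $m\le7\bar k$. Let $D'$ be any domain with $|D'|\le m/7$.

### 3.1 The experiment

Every derived algorithm below begins as follows on input $I\subseteq D'$.

1. Draw $\nu$ uniformly from $\{4k+1,\dots,5k\}$. Create a list $K$ of $\nu$ dummy tuples and a list $\bar K$ of $m-|D'|-\nu$ further dummies. Since $m\ge 3n$, we have $|\bar K|\ge k+3\bar k$.
2. Draw a uniformly random bijection $\iota:D'\cup K\cup\bar K\to D$. Put $X=\iota(I\cup K)$ and $V=A(X)$.
3. Draw independent uniform signs $\eta_1,\dots,\eta_k$. Let $t_i$ be the image of the next unused element of $K$ if $\eta_i=1$, and of $\bar K$ otherwise.

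We call the pairs $(t_i,\eta_i)$ the *examples*. Let $Y$ and $Z$ be what remains of $X$ and $D\setminus X$ after the examples are removed. Then $|Y|\ge3k$ and $|Z|\ge3\bar k$. Define
$$\mathrm{gap}(g)=\mathrm{av}_Y\,g-\mathrm{av}_Z\,g .$$

The uniform bijection gives two symmetries.

- **(S1)** Given its size, $X$ is uniform. Given $X$, the examples are independent of $V$. Each $t_i$ is drawn without replacement from $X$ or $D\setminus X$, according to its sign.
- **(S2)** Given $X$, $V$ and the examples, $\iota$ maps the unused elements of $I\cup K$ onto $Y$, and the other unused elements onto $Z$, by independent uniform bijections.

We also use a standard fact about sampling without replacement. If $U$ is a uniform $j$-subset of a set $Y$, then
$$\mathbb E\sum_{U}g=j\,\mathrm{av}_Yg,\qquad \mathrm{Var}\sum_U g\le\frac{j}{|Y|}\sum_Yg^2 .\tag{2}$$
So if $U,\bar U$ are independent uniform subsets of two disjoint sets, and their sizes are fixed and at least $k$, then
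$$\mathrm{Var}(\mathrm{av}_Ug-\mathrm{av}_{\bar U}g)\le\|g\|^2/k^2 .\tag{3}$$

### 3.2 From an estimator to scores

**Theorem 3.1** (Extraction). *Assume (∗). There are a number $R$ with $E\le R\le CE$ and a function $f:D\to\mathbb R$, computed from $V$ and the examples, such that $\|f\|\le R$ always. Whenever $|I|\le n/7$,*
$$\Pr[\mathrm{gap}(f)\ge1/2]\ge1-C\epsilon .$$

**Proof:** Set
$$G=3^{a/2},\qquad \Delta=100\cdot2^aE,\qquad H=25(441G^4+1)\Delta,\qquad R=\sqrt2H,\qquad\theta=\Delta/k .$$
By (∗), $\theta\le1/5$.

*Signed queries.* Let $u(t)\in D_1$ be the first attribute of $t$. The tuples with a given first attribute form a *row*. For $j\ge2$, let $\psi_j:D_j\to\{\pm1\}$ be independent uniformly random functions, and put $\psi(t)=\prod_{j\ge2}\psi_j(t[j])$. Within one row the random variables $\psi(t)$ are distinct monomials, so they are orthonormal.

For $\sigma:D_1\to\{\pm1\}$, put $\chi(t)=\sigma(u(t))\psi(t)$ and $\chi(X)=\sum_{t\in X}\chi(t)$. Splitting each attribute by its sign writes $\chi(X)$ as a signed sum of $2^a$ conjunctions. Let $T$ be the corresponding signed sum of estimates, clipped to $[-H,H]$.

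*Biasing the query.* For each $\psi$, define vectors $b^0,\dots,b^k\in\mathbb R^{D_1}$, starting from $b^0=0$. At step $i$ only the coordinate $u=u(t_i)$ changes:
$$b^i_u=b^{i-1}_u+\theta\,\eta_i\,\psi(t_i)\,\mathbf 1\big[|b_u^{i-1}|<\tfrac12\big].$$
Thus $|b^i_u|\le0.7$ always. Let $\mathbb E_i$ denote expectation over $\psi$, and then over independent signs $\sigma(u)$ with means $b^i_u$. Put $F_i=\mathbb E_iT$. The bias raises the true answer, so it must raise the estimate. Appendix A proves the following.

**Lemma 3.2.** *If $|I|\le n/7$, then $F_k-F_0\ge0.3\Delta$ with probability at least $1-C\epsilon$.*

*The scores.* For fixed $\psi_2,\dots,\psi_a$, let $\Phi(b)$ be the expectation of $T$ when the signs $\sigma(u)$ are independent with means $b_u$. The function $\Phi$ is affine in each coordinate.

The variables $(\sigma(u)-b_u)/\sqrt{1-b_u^2}$ are orthonormal, and their inner products with $T$ are $\sqrt{1-b_u^2}\,\partial_u\Phi(b)$. Since $1-0.7^2>1/2$, Bessel's inequality gives
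$$\sum_u\big(\partial_u\Phi(b^{i-1})\big)^2\le2H^2 .$$
Define
$$g_{i,u}=\mathbf 1\big[|b_u^{i-1}|<\tfrac12\big]\,\partial_u\Phi(b^{i-1}),\qquad f_i(t)=\mathbb E_\psi\big[\psi(t)\,g_{i,u(t)}\big],\qquad f=\frac1k\sum_{i=1}^kf_i .$$
Applying Bessel's inequality again, now within each row, gives
$$\|f_i\|^2\le\sum_u\mathbb E_\psi\, g_{i,u}^2\le R^2.$$
Hence $\|f\|\le R$.

The function $f_i$ depends only on $V$ and the first $i-1$ examples. Because $\Phi$ is affine in the one coordinate that changes at step $i$, we have the exact identity
$$F_i-F_{i-1}=\theta\,\eta_i\,f_i(t_i).$$
By Lemma 3.2, with probability at least $1-C\epsilon$,
$$\frac1k\sum_{i=1}^k2\eta_if_i(t_i)\ge0.6 .\tag{4}$$

*From the examples to the other tuples.* Condition on $X$ and $V$. Let $Y_i,Z_i$ be the sets $X$ and $D\setminus X$ without $t_1,\dots,t_{i-1}$. Put $\Gamma_i=\mathrm{av}_{Y_i}f_i-\mathrm{av}_{Z_i}f_i$.

By (S1), given the first $i-1$ examples, $2\eta_if_i(t_i)$ has mean $\Gamma_i$ and second moment at most $2R^2/k$. Martingale differences are orthogonal, so
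$$\Big\|\frac1k\sum_i\big(2\eta_if_i(t_i)-\Gamma_i\big)\Big\|_2\le\frac{\sqrt2R}k .$$
Given the first $i-1$ examples and all the signs, $Y$ and $Z$ are independent uniform subsets of $Y_i$ and $Z_i$, of fixed sizes. By (2) and (3), $\|\mathrm{gap}(f_i)-\Gamma_i\|_2\le R/k$.

Therefore $\mathrm{gap}(f)$ differs from the left side of (4) by at most $3R/k$ in $L^2$. The difference exceeds $0.1$ with probability at most $900R^2/k^2\le\epsilon$. ∎

### 3.3 From conjunctions to all queries

A *fresh sample* is a pair $(U,\bar U)$ consisting of the images of the next $k$ unused elements of $K$ and the next $\bar k$ unused elements of $\bar K$.

**Theorem 3.3.** *Assume (∗). Some algorithm on $D'$ derived from $A$ is $(CE/\sqrt\epsilon,\,C\epsilon)$-accurate for all counting queries at size $n/7$. It publishes a weight $w(t)$ for each tuple and estimates $Q(I)$ by $\sum_{t\in Q}w(t)$.*

**Proof:** Take a fresh sample and publish
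$$w(t)=\frac{f(\iota t)-\mathrm{av}_{\bar U}f}{\mathrm{av}_Uf-\mathrm{av}_{\bar U}f},$$
or $w=0$ if the denominator vanishes. By Theorem 3.1, (S2) and (3), the denominator is at least $1/4$ with probability $1-C\epsilon$. The error on $Q$, multiplied by the denominator, is
$$\sum_{t\in Q\cap I}\big(f(\iota t)-\mathrm{av}_Uf\big)+\sum_{t\in Q\setminus I}\big(f(\iota t)-\mathrm{av}_{\bar U}f\big).\tag{5}$$

Condition as in (S2), and let $j=|Q\cap I|\le k$. By (2), both $\sum_{Q\cap I}f(\iota t)$ and $j\,\mathrm{av}_Uf$ are within $\|f\|$ of $j\,\mathrm{av}_Yf$ in $L^2$. The second sum is handled in the same way, using $|Q\setminus I|\le\bar k$. So (5) has $L^2$ norm at most $4\|f\|$, and Chebyshev's inequality gives the claim. ∎

## 4 Optimality of the Insert–Remove Algorithm

**Theorem 4.1** (Universal Optimality). *Assume (∗) and $E\le c_0\epsilon n/\log n$. Put $E'=CE\sqrt{\log(2E^2/n)}$. There are a symmetric insert–remove algorithm $B$ on $D'$ and a distribution $\pi$ with the following properties.*

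*(a) $B$ is derived from $A$, so it satisfies every closed privacy definition that $A$ satisfies.*

*(b) $B$ is $(E'/\sqrt\epsilon,\,C\epsilon)$-accurate for all counting queries at size $n/7$.*

*(c) A pair drawn from $\pi$ has $\mathrm{err}(\alpha,\beta)\le E'$ with probability at least $1-C\epsilon$.*

*(d) For every $I\subseteq D'$ with $|I|\le n/7$, the total variation distance between $B(I)$ and $IR_\pi(I)$ is at most*
$$8\sqrt{|I|/n+|D'|/m}.$$

The error in (c) is measured at the original sizes $n$ and $m$. It is not made smaller by restricting to $D'$.

To construct $B$, we cut $f$ into layers. Put $\Lambda=8R^2/k$. For each power of two $h$ and each sign, the *layer* of height $h$ is
$$w_{h,\pm}(t)=\min\big\{1,\ (\pm f(t)/h-1)_+\big\}.$$
Then $f=\sum_hh\,(w_{h,+}-w_{h,-})$. Keep the nonzero layers with $1/16\le h\le\Lambda$, and index them by $l$. Write $h_l$ for the height of $w_l$ and $s_l$ for the size of its support. The number of kept layers is at most
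$$L=2\log_2(32\Lambda)\le C\log(2E^2/n).$$

After computing $f$, the algorithm $B$ continues as follows.

1. For each $l$, form $W_l\subseteq D$ by including each $t$ independently with probability $w_l(t)$.
2. Take two fresh samples $(U_1,\bar U_1)$ and $(U_2,\bar U_2)$. For $i=1,2$, put $\hat g_i(l)=|W_l\cap U_i|/k-|W_l\cap\bar U_i|/\bar k$.
3. Choose $l$ to maximize $|\hat g_1(l)|/\sqrt{s_l}$. Set $W=W_l$ and $s=s_l$. If there are no layers, set $W=\emptyset$ and $s=1$.
4. Publish the view $D'\cap\iota^{-1}(W)$ and the parameters
$$\alpha=\frac{|W\cap U_2|+1}{k+2},\qquad\beta=\frac{|W\cap\bar U_2|+1}{\bar k+2}.$$

Let $\pi$ be the distribution of $(\alpha,\beta)$ on input $I=\emptyset$.

### 4.1 Privacy Analysis

The algorithm touches its input only through one run of $A$ on a random embedding, which proves (a). Since $\iota$ is uniform, $B$ commutes in distribution with all permutations of $D'$. Hence it is a symmetric insert–remove algorithm.

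For (d) we use a variant of the finite de Finetti theorem [4], proved in Appendix B.

**Lemma 4.2.** *Let $x_1,\dots,x_M$ be exchangeable bits with $M\ge2k+\ell$, and put $\alpha=(1+x_1+\dots+x_k)/(k+2)$. Replacing $x_{k+1},\dots,x_{k+\ell}$ by conditionally independent Bernoulli$(\alpha)$ bits changes the distribution of $(x_1,\dots,x_{k+\ell})$ by at most $\sqrt{2\ell/k}$ in total variation.*

**Proof of (d):** Condition on $X$, $V$, the examples, the first fresh sample and all the sets $W_l$. This fixes $W$.

By (S2), the bits $\mathbf 1[\iota t\in W]$ for the remaining $t\in I\cup K$ are exchangeable. Of these bits, $k$ determine $\alpha$, another $|I|$ are published, and at least $k$ are never used. The bits of the absent tuples form an independent sequence of the same kind, with $\bar k$ in place of $k$.

Apply Lemma 4.2 to both sequences. It shows that $B(I)$ is within $\sqrt{2|I|/k}+\sqrt{2|D'|/\bar k}$ of the procedure that draws $(\alpha,\beta)$ as $B(I)$ does and then runs $IR_{\alpha,\beta}(I)$.

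By (S1) and (S2), the distribution of $(\alpha,\beta)$ depends on $I$ and $\nu$ only through $|X|=\nu+|I|$. The distributions of $\nu+|I|$ and $\nu$ are at distance at most $|I|/k$. Adding the three terms, with $|I|\le k$, $n\le7k$ and $m\le7\bar k$, gives (d). ∎

### 4.2 Utility Analysis

**Proof of (b) and (c):** Let $|I|\le n/7$. Condition on $X$, $V$ and the examples, and suppose $\mathrm{gap}(f)\ge1/2$.

We first show that a good layer exists. The layers with $h<1/16$ contribute a function bounded by $1/16$. Those with $h>\Lambda$ contribute a function bounded in absolute value by $f^2/\Lambda$. Each of these two parts changes the gap by at most $1/8$. Therefore
$$\sum_lh_l\,|\mathrm{gap}(w_l)|\ge1/4 .$$

A tuple $t$ lies only in the supports of layers of one sign with $h<|f(t)|$. So $\sum_lh_l^2s_l\le\frac43R^2$, and Cauchy–Schwarz gives $\sum_lh_l\sqrt{s_l}\le R\sqrt{4L/3}$. Hence some layer satisfies
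$$|\mathrm{gap}(w_l)|\ge\tau\sqrt{s_l},\qquad\text{where }\tau=\frac1{5R\sqrt L}.$$

Next we show that $B$ finds a layer almost as good. Each $\hat g_i(l)$ has mean $\mathrm{gap}(w_l)$. Its variance is at most $2s_l/k^2$: the choice of $W_l$ contributes at most $s_l/k^2$, and so does the sample, by (3). By Chebyshev's inequality and a union bound, all these estimates are within $\tau\sqrt{s_l}/10$ of their means, except with probability
$$10^4(RL/k)^2\le\epsilon.$$
This is where we use $E\le c_0\epsilon n/\log n$, which also gives $\tau k\ge10$.

On this event, the chosen layer has $|\hat g_2|\ge0.7\tau\sqrt s$. The parameters $\alpha$ and $\beta$ differ from the two empirical frequencies by at most $1/k$ and $1/\bar k$. So with overall probability at least $1-C\epsilon$,
$$|\alpha-\beta|\ge\tau\sqrt s/2 .\tag{6}$$
Since $|W|\le s$, we also have $n\alpha+m\beta\le7(s+2)\le21s$. Thus (6) implies $\mathrm{err}(\alpha,\beta)\le50R\sqrt L$. Taking $I=\emptyset$ proves (c).

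For (b), condition as in the proof of (d). The error of (1), multiplied by $\alpha-\beta$, differs by at most 2 from the expression (5) with $\mathbf 1_W$ in place of $f$ and $(U_2,\bar U_2)$ as the sample. Its $L^2$ norm is therefore at most $4\sqrt s+2\le6\sqrt s$. By Chebyshev's inequality and (6), the error is at most $60R\sqrt{L/\epsilon}$ with probability $1-C\epsilon$. ∎

### 4.3 Discussion

**Useful algorithms** Fix $a$, $\epsilon$ and $\rho\ge1$, and let $E=\rho\sqrt n$ and $m\ge3n$. Since $N\ge m^{1/a}$, the conditions on $E$ in Theorem 4.1 hold for all large $n$, and $E'=O(\sqrt n)$. So if a closed definition admits any useful algorithm, it admits symmetric insert–remove algorithms with error $O(\sqrt n)$, for any fixed failure probability.

**The range of errors** There are at most $2^{aN}$ conjunctions. Private multiplicative weights [13], in the form stated in [16], answers all of them with error $O(\sqrt{nN\log m})$ under $(1,1/m)$-differential privacy.

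For $IR_{\alpha,\beta}$, the same privacy requirement forces $|\alpha-\beta|\le2\min(\beta,1-\beta)+1/m$, and hence $\mathrm{err}=\Omega(\sqrt m)$. When $m=N^3$ and $n=N^{3/2}$, this is polynomially larger. The limit $\sqrt{nN}$ in (∗) therefore marks the end of the optimality of insert–remove, up to a factor $\sqrt{\log m}$.

If $A$ is accurate for all queries, we may take $a=1$, and this limit disappears.

## 5 Tuple correlations

We now compute the boundary for correlated adversaries. The largest prior probability of a tuple must be replaced by the following quantity.

**Definition 5.1.** *The spread of order $r$ of a prior $\mu$ is*
$$\mathrm{sp}_r(\mu)=\max_S\ \Pr_{I\sim\mu}[S\subseteq I]^{1/|S|},$$
*where $S$ ranges over the sets of uncertain tuples with $1\le|S|\le r$.*

This notion comes from work on sunflowers and thresholds [1, 10]. Its connection with inference about a set hidden among random elements is due to [17].

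### 5.1 Impossibility for arbitrary correlations

**Theorem 5.2.** *Assume (∗), and let $\gamma<1$ and $1\le r\le cn^2/E^2$. Let $\mu$ be any prior on $D'$ supported on instances of size at most $n/7$. If $A$ is $\gamma$-safe against every embedding of $\mu$, then*
$$\mathrm{sp}_r(\mu)\le C_\gamma\,E^2/m,$$
*where $C_\gamma$ depends only on $a$ and $\gamma$.*

**Proof:** Put $\delta=8R^2/\bar k\le CE^2/m$ and $\Lambda=8R^2/k$. We may assume $\delta\le1/8$, since otherwise the claim is trivial. Choose $c$ so that $r\Lambda\le k/16$.

Truncate the scores by setting $w=f\cdot\mathbf 1[1/8\le f\le\Lambda]$. Since $w\le8f^2$, we always have $\mathrm{av}_Zw\le\delta$. We also have $|\mathrm{av}_Zf|\le R/\sqrt{\bar k}\le1/8$ and $f\le w+1/8+f^2/\Lambda$. Therefore
$$\mathrm{gap}(f)\ge1/2\quad\Longrightarrow\quad\mathrm{av}_Yw\ge1/8 .$$
By Theorem 3.1, this happens with probability at least $1/2$.

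Let $d=\mathrm{sp}_r(\mu)$ be attained by a set $S$ of size $s$. Take a fresh sample and define
$$\mathcal L(I)=\mathbb E\prod_{t\in S}\frac{w(\iota t)}{1+\mathrm{av}_Uw}.$$
The product lies in $[0,\Lambda^s]$. So some derived algorithm outputs "yes" with probability $\Lambda^{-s}\mathcal L(I)$. By Proposition 2.3, this algorithm is $\gamma$-safe against $\mu$. We bound $\mathcal L$ from both sides, conditioning as in (S2).

*If $|I\cap S|=i$, then $\mathcal L(I)\le\delta^{s-i}$.* We use Maclaurin's inequality: the expected product of $j$ draws without replacement from a list of nonnegative numbers is at most the $j$th power of their mean.

Drop the denominators for $t\in S\setminus I$. These factors are then independent of the rest, and their expected product is at most $\delta^{s-i}$. For the remaining factors, let $U^+=U\cup\iota(S\cap I)$. Then
$$\mathrm{av}_{U^+}w\le\mathrm{av}_Uw+i\Lambda/k\le1+\mathrm{av}_Uw.$$
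Given $U^+$, the set $\iota(S\cap I)$ is a uniform $i$-subset of it. By Maclaurin's inequality, these factors have expected product at most 1.

*If $S\subseteq I$, then $\mathcal L(I)\ge40^{-s}$.* Suppose $y=\mathrm{av}_Yw\ge1/8$, and reveal the images of $S$ one at a time. Each weight has conditional mean at least $y-s\Lambda/|Y|\ge y/2$.

Given all these images, $\mathrm{av}_Uw$ has mean at most $y|Y|/(|Y|-s)\le2y$. By Jensen's inequality, $(1+\mathrm{av}_Uw)^{-s}$ then has conditional mean at least $(1+2y)^{-s}\ge(10y)^{-s}$. Hence $\mathcal L(I)\ge\frac12\,20^{-s}\ge40^{-s}$.

*The posterior.* Fix $\xi\in(\sqrt\gamma,1)$ and suppose $d\ge\delta$. By the definition of $d$,
$$\Pr[|I\cap S|=i]\le\binom si d^i,\qquad \Pr[S\subseteq I]=d^s.$$
Bayes' rule gives
$$\Pr\big[|I\cap S|\le\xi s\ \big|\ \text{yes}\big]\le\frac{\sum_{i\le\xi s}\binom sid^i\delta^{s-i}}{(d/40)^s}\le\Big(80\,(\delta/d)^{1-\xi}\Big)^s .$$
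If $d/\delta\ge(80/(1-\xi))^{1/(1-\xi)}$, this is at most $1-\xi$. The posterior mean of $|I\cap S|$ is then at least $\xi^2s>\gamma s$. Some tuple of $S$ has posterior above $\gamma$, a contradiction. ∎

### 5.2 Correlated groups

Let $\mathcal G$ be any family of priors, each on at most $r$ tuples. A *$\mathcal G$-adversary* knows the status of some tuples and divides the others into independent groups. Each group is distributed as a renamed member of $\mathcal G$. The publisher does not know the groups.

**Theorem 5.3.** *Fix $a$, $r$, $\gamma\in(0,1)$ and $\epsilon\le c_0$. There are constants $c',C'>0$, depending on these, for which the following holds. Let $m\ge3n$ and $d=\sup_{\mu\in\mathcal G}\mathrm{sp}_r(\mu)$, and suppose*
$$C'n\le md\le c'\min(m,\,n^2,\,nN).$$
*Among algorithms that are $\gamma$-safe against all $\mathcal G$-adversaries, the least $E$ for which $(E,\epsilon)$-accuracy for conjunctions at size $n$ is possible is $\Theta(\sqrt{md})$. Insert–remove attains it.*

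**Proof:** For the lower bound, put $E=\sqrt{md/(2C_\gamma)}$. For suitable $c'$ and $C'$, the numerical hypotheses of Theorem 5.2 hold. Every embedding of a member of $\mathcal G$ is a $\mathcal G$-adversary. A safe $(E,\epsilon)$-accurate algorithm would therefore give $d\le d/2$, which is impossible.

For the upper bound, take $\alpha=1/2$ and $\beta=3rd/\gamma$. For small $c'$ we have $\beta\le1/4$, so $\mathrm{err}(\alpha,\beta)=O(\sqrt{n+md})=O(\sqrt{md})$.

The groups remain independent given the view. Consider the uncertain tuples of one group. The view multiplies the prior weight of each configuration by a factor for each tuple present, and each factor is at most $\lambda=1/(2\beta)$. The empty configuration has prior weight at least $1-rd\ge1/2$. A configuration with $j$ tuples has prior weight at most $d^j$. Since $d\lambda=\gamma/(6r)$, the posterior of each tuple is at most
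$$2\,d\lambda\,(1+d\lambda)^{r-1}\le\gamma .\qquad∎$$

### 5.3 Examples

Fix $\gamma<1$, let $n$ be large, and consider useful algorithms. Theorem 5.2 says that a protected prior must have spread $O(n/m)$, up to an order $r=\Omega(n)$.

**Independent and exclusive tuples** A single tuple of probability $d$ has spread $d$. So privacy against $d$-independent adversaries requires $d=O(n/m)$, which matches the algorithm of [20]. A uniform choice of one tuple among $\lceil1/d\rceil$ gives the same bound for $d$-exclusive adversaries. Only positive leakage is used, and no bucket structure is assumed.

**Pairs** Two tuples that are present together with probability $d$, and otherwise both absent, have spread $\sqrt d$. A single correlated pair therefore moves the boundary to $d=\Theta((n/m)^2)$. By comparison, the impossibility result for correlations in [20] uses $d\ge n/m$ and a block of $n$ correlated tuples.

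**Limited independence** Let $m\ge n^2$, and let $q$ be a prime between $m/n$ and $2m/n$. Let $I$ be the graph, on $2r$ points, of a random polynomial over $\mathbb F_q$ of degree less than $r$. Every tuple has probability at most $n/m$, and any $r$ of the values are independent. Yet $\mathrm{sp}_{2r}\ge q^{-1/2}$, which is far above $n/m$. Taking $r$ to be a small constant times $n$ shows that every useful algorithm is breached by an adversary whose uncertain values are $\Omega(n)$-wise independent.

## 6 Conclusions

In the range of errors considered here, every algorithm that is accurate for conjunctions can simulate random insertions and deletions of nearly the same accuracy. Under a closed privacy definition, the design problem therefore reduces to deciding how many tuples to keep and how many to insert. For adversaries with bounded correlated groups, the resulting boundary is determined by the spread of the prior.

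We do not know whether the factor $\sqrt{\log(2E^2/n)}$ is needed for unweighted views. Our constants grow exponentially with the number of attributes, so the results do not address tables with many binary attributes. For correlations of unbounded range, we have shown that small spread is necessary but have not given a matching sufficient condition.

## A Proof of Lemma 3.2

First fix $X$ and the examples. Note that $|X|\le5k+n/7\le n$. For a row $u$, define:

- $x_u$, the number of tuples of $X$ in the row;
- $k_u$, the number of examples in the row;
- $z_u$, the sum of $\psi(t)$ over the tuples of $X$ in the row;
- $y_u$, the sum of $\eta_i\psi(t_i)$ over the examples in the row;
- $M_u$, the largest absolute value of a partial sum of $y_u$, in the order of the examples.

Then $\chi(X)=\sum_u\sigma(u)z_u$.

*Moments.* Bonami's inequality [19] states that a polynomial $P$ of degree at most $a$ in independent uniform signs satisfies $\|P\|_4\le3^{a/2}\|P\|_2$. Thus $\|z_u\|_2=\sqrt{x_u}$ and $\|z_u\|_4\le G\sqrt{x_u}$.

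Each partial sum of $y_u$ uses at most one dyadic block of each length $2^j\le k_u$. There are at most $k_u/2^j$ blocks of that length, so the largest of their absolute sums has $L^4$ norm at most $G(k_u2^j)^{1/4}$. Summing over $j$ gives
$$\|M_u\|_4\le7G\sqrt{k_u}.$$

*The mean of the true answer.* The bias $b_u^k$ is $\theta$ times a partial sum of $y_u$. It equals $\theta y_u$ unless $\theta M_u\ge1/2$. Hence
$$|b_u^k|\le\theta M_u,\qquad|b_u^k-\theta y_u|\le4\theta^2M_u^2 .$$
Let $p$ be the number of positive signs $\eta_i$. Orthonormality within rows gives $\mathbb E_\psi\sum_uy_uz_u=p$. By Cauchy–Schwarz,
$$\mathbb E_k\,\chi(X)\ge\theta p-196\,G^2\theta^2\sum_uk_u\sqrt{x_u}.\tag{7}$$
Clearly $\mathbb E_0\,\chi(X)=0$.

*Its second moment.* Given $\psi$, the variance of $\chi(X)$ is at most $\sum_uz_u^2$. This has expectation $|X|\le n\le\Delta^2$. For the conditional mean,
$$\Big\|\sum_ub_u^kz_u\Big\|_2\le7G^2\theta\sum_u\sqrt{k_ux_u}\le7G^2\theta\sqrt{kn}\le21G^2\Delta .$$
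So $\mathbb E_j\,\chi(X)^2\le(441G^4+1)\Delta^2$ for $j\in\{0,k\}$. Since $(|x|-H)_+\le x^2/(4H)$, clipping $\chi(X)$ to $[-H,H]$ changes its mean by at most $\Delta/100$.

*Three likely events.* Now let $X$, $V$ and the examples be random.

1. By Chebyshev's inequality, $p\ge0.4k$ except with probability $25/k\le\epsilon$.

2. By (S1), the row of $t_i$ contains at most $1+n/N$ tuples of $X$ in expectation. By the inequalities of Jensen and Markov, except with probability $\epsilon$,
$$\sum_uk_u\sqrt{x_u}=\sum_i\sqrt{x_{u(t_i)}}\le k\sqrt{1+n/N}\,/\epsilon.$$
By (∗), $\theta\sqrt{1+n/N}\le Cc_0\epsilon$. The term subtracted in (7) is then at most $0.04\Delta$.

3. Call a signed query *bad* if one of its $2^a$ conjunctions has error above $E$. Given $X$ and the examples, the two query distributions are fixed, and $V$ is distributed as $A(X)$. So each distribution gives the bad queries expected mass at most $2^a\epsilon$. By Markov's inequality, both masses are at most $\Delta/(200H)$, except with probability $C\epsilon$.

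On a query that is not bad, $T$ is within $2^aE=\Delta/100$ of the clipped true answer. On a bad query it is within $2H$. When all three events hold, we therefore have $|F_j-\mathbb E_j\chi(X)|\le0.03\Delta$ for $j\in\{0,k\}$. By (7),
$$F_k-F_0\ge0.4\Delta-0.04\Delta-0.06\Delta=0.3\Delta .\qquad∎$$

## B Proof of Lemma 4.2

We bound the Kullback–Leibler divergence from the original distribution to the modified one. For $k\le i<k+\ell$, let $p_i$ be the average of $x_{i+1},\dots,x_M$. This average has at least $k$ terms. By exchangeability,
$$\Pr[x_{i+1}=1\mid x_1,\dots,x_i]=\mathbb E[p_i\mid x_1,\dots,x_i].$$
The divergence is at most the $\chi^2$ divergence. Together with Jensen's inequality, this bounds the $i$th term of the chain rule by
$$\mathbb E\Big[\frac{p_i^2}\alpha+\frac{(1-p_i)^2}{1-\alpha}\Big]-1 .$$

Let $b=x_1+\dots+x_k$ and $q=\mathbb Ex_1$. For $j>k$, we have $x_j/(b+1)=x_j/(b+x_j)$, reading $0/0$ as $0$. By symmetry among the positions $1,\dots,k,j$, its expectation is at most $1/(k+1)$. This remains true conditionally on any other bit $x_{j'}$ with $j'>k$. Expanding the square gives
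$$\mathbb E\,\frac{p_i^2}\alpha\le\frac{k+2}{k+1}\Big(\frac1k+q\Big).$$
The same bound holds for the complemented bits, with $1-q$ in place of $q$. Each term of the chain rule is therefore at most
$$\frac{k+2}{k+1}\Big(1+\frac2k\Big)-1\le\frac4k.$$
The total divergence is at most $4\ell/k$, and Pinsker's inequality gives the lemma. ∎
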